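# Boundary Samples for Truncated Gaussian Mean Estimation: A Dichotomy in High Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

A truncation boundary is sometimes known only through points sampled from it. We ask how many points are needed in high dimensions, and how they should be drawn. We estimate the mean of $\mathcal N(\mu,I_d)$ truncated to an unknown convex body, assuming that every halfspace through the origin retains a fixed positive mass. We observe $n$ data points and $m$ boundary points. The latter follow the Gaussian surface measure weighted by $(y\cdot\mathbf n(y))^\kappa$, where the normal $\mathbf n$ is unobserved.

For $\kappa=1$, the *cone law*, an exact Stein identity gives a polynomial-time estimator with squared error $O(\min\{(d/N)^{1/3},d^2/N\})$ whenever $N=\min(n,m)\gtrsim d$. For large $d$ and $n+m\le\exp(cd^{1/3})$, this rate is minimax up to a factor $\log(n+m)$. In the same range, for each fixed $\kappa\ne1$, every estimator has constant worst-case error. Within this family, exactly one boundary law permits polynomial sample complexity.

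## 1. Introduction

Truncated data are observed only when they fall in a set $V$, so that their density is
$$q(x)=\frac{p(x)\mathbf 1_V(x)}{\int_V p}.$$
When $V$ is unknown, the effect of the model $p$ must be separated from the effect of the set. This is difficult in high dimensions. For a Gaussian truncated to a general convex set, the algorithm of Kontonis et al. (2019) uses $d^{O(\sqrt d)}$ samples at constant accuracy and mass.

Williams & Liu (2023) proposed using a further source of information, a finite sample from the boundary $\partial V$. Their example is a conference, where the acceptance rule is unavailable but borderline submissions can be recognised. They prove consistency of their estimator after sending the number $m$ of boundary points to infinity. Their experiments take $m$ of order $d^2$, and show that the placement of the points affects the error. This leaves two questions. Can polynomially many boundary points suffice for a rich class of sets? If so, from which distribution?

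In this paper, we answer both questions for the mean of an identity-covariance Gaussian under convex truncation, over a one-parameter family of boundary laws. We assume throughout that the origin is a central point of the data (Assumption 2.1). Our contributions are as follows.

- **An estimator.** Under the cone law, $O(\min\{d/\varepsilon^6,d^2/\varepsilon^2\})$ data and boundary points give error $\varepsilon\le1$ in polynomial time (Theorem 5.2). At constant accuracy this is linear in $d$. The bound $O(d^2/\varepsilon^2)$ also holds for star-shaped sets with no regularity of the boundary.
- **Its optimality.** Both regimes are optimal up to one logarithm, for large $d$ and sample sizes below $\exp(cd^{1/3})$ (Theorem 5.3).
- **Failure of the other laws.** Every other fixed law in the family needs $\exp(cd^{1/3})$ samples to reach a small constant error (Theorem 6.1). With uniform boundary points, that many data points are needed however large $m$ is (Corollary 6.2).

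To our knowledge, the first result is the first polynomial guarantee for general convex truncation without a membership oracle.

## 2. Problem Setup

**The Problem.** Let $\gamma_\mu=\mathcal N(\mu,I_d)$, with density $p_\mu$. Let $V$ be a compact convex set with the origin in its interior, surface measure $\sigma$ and outward unit normal $\mathbf n$. For a known $\kappa\in\mathbb R$, we observe independent samples
$$X_1,\dots,X_n\sim q\propto p_\mu\mathbf 1_V,\qquad Y_1,\dots,Y_m\sim\nu_\kappa(dy)\propto p_\mu(y)\,(y\cdot\mathbf n(y))^\kappa\,\sigma(dy).$$
The set, its normals and both normalising constants are unknown. The weights are those of the $L_{1-\kappa}$ surface area measures of Lutwak (1993). We call $\nu_0$ the *surface law* and $\nu_1$ the *cone law*.

**Assumption 2.1 (Central Origin).** For a fixed $\alpha\in(0,1/3]$, we have $\gamma_\mu(V\cap H)\ge\alpha$ for every closed halfspace $H$ with $0\in\partial H$.

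For example, the assumption holds when $|\mu|\le0.1$ and $\gamma_\mu(V)\ge0.9$.

**The Aims.** Let $\mathcal R_\kappa(n,m)$ be the infimum of those $\varepsilon^2$ for which some estimator satisfies $\mathbb P(|\hat\mu-\mu|\le\varepsilon)\ge3/4$ for all pairs $(\mu,V)$ obeying Assumption 2.1. We want to know how $\mathcal R_\kappa$ depends on $d$ and $\kappa$, and to attain it efficiently when it is small.

## 3. Background

### 3.1. Stein's Identity on a Truncated Domain

For a smooth vector field $f$, integration by parts gives
$$\mathbb E_q[\operatorname{div}f+f\cdot\nabla\log p]=\int_{\partial V}q\,f\cdot\mathbf n\,d\sigma. \tag{1}$$
Liu et al. (2022), Xu (2022) and Fischer et al. (2025) remove the right-hand side by using functions that vanish on a known boundary. Williams & Liu (2023) require vanishing only at the sampled points, which gives an *approximate Stein class*. They control its error through the covering radius of those points, and covering a sphere takes exponentially many points in $d$.

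### 3.2. Gaussians with Unknown Truncation

With a membership oracle, estimation takes polynomial time (Daskalakis et al., 2018). Without one, the general algorithms of Kontonis et al. (2019) and Lee et al. (2024) have an exponent that grows with the Gaussian surface area and with $1/\varepsilon$. Diakonikolas et al. (2024) prove a corresponding statistical query lower bound using non-convex sets.

Polynomial algorithms are known for halfspaces and boxes (Lee et al., 2024), with optimal sample size for halfspaces (Liu et al., 2026). Vári-Kakas & Wiedmer (2026) achieve time $d^{O(k)}/\varepsilon^2$ when $\partial V$ lies in the zero set of a polynomial of degree $k$. These three works also estimate the covariance, but their polynomial guarantees do not cover general convex sets.

### 3.3. Standard Inequalities

Write $\Phi$ and $\varphi$ for the standard normal distribution function and density. We use the following results.

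- **(F1)** For convex $A,B$, the map $t\mapsto\Phi^{-1}(\gamma_0((1-t)A+tB))$ is concave on $[0,1]$ (Ehrhard, 1983).
- **(F2)** For a convex body, $\int_{\partial V}p_\mu\,d\sigma\ge\varphi(\Phi^{-1}(\gamma_\mu(V)))$ (Borell, 1975).
- **(F3)** For $a$ uniform on the unit sphere of $\mathbb R^k$ and $t\ge0$, we have $\mathbb P(a_1>t)\le e^{-kt^2/2}$ (Ball, 1997).
- **(F4)** Take $N\ge d$ i.i.d. vectors in $\mathbb R^d$ whose one-dimensional marginals have bounded sub-Gaussian norm. With probability at least $0.99$, their empirical second moment matrix is within $C\sqrt{d/N}$ of its expectation in operator norm (Vershynin, 2012, Remark 5.40).

## 4. A Radial Stein Identity

We keep the boundary term in (1) and estimate it. For a radial field $f(x)=g(x)x$, the unknown normal enters only through $y\cdot\mathbf n(y)$, and the cone law already carries this weight.

Convexity is not needed here. Call $V=\{r\theta:|\theta|=1,\ 0\le r\le r_V(\theta)\}$ *star-shaped* if $r_V$ is Borel, positive and bounded. Its cone law is the law of $r_V(\theta)\theta$, where $\theta$ has density proportional to $r_V(\theta)^dp(r_V(\theta)\theta)$. For convex bodies this agrees with Section 2, since $(y\cdot\mathbf n)\,d\sigma=r_V^d\,d\theta$.

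**Lemma 4.1.** *Let $V$ be star-shaped, and let $p$ be positive and continuously differentiable. There is a number $\Gamma>0$ such that, for every $g\in C^1(\mathbb R^d)$,*
$$\mathbb E_q\big[x\cdot\nabla g+(d+x\cdot\nabla\log p)\,g\big]=\Gamma\,\mathbb E_{\nu_1}[g]. \tag{2}$$

The proof integrates along rays; see Appendix A.1. Both expectations in (2) have unbiased sample estimates, and neither needs a normalising constant. For $p=p_0$, the scalar $\Gamma$ is a rescaling of the total convex influence of De et al. (2022).

**Example: Borderline Submissions.** Suppose that an item is accepted when $s(x)\le1$, where the unknown score $s$ is positively homogeneous, such as a norm. Then $r_V=1/s$ on the sphere. In polar coordinates, the law of an accepted item given $s(X)>1-\tau$ converges to $\nu_1$ as $\tau\to0$. If instead "borderline" means within Euclidean distance $\tau$ of a convex boundary, the limit is $\nu_0$.

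## 5. Estimation from Cone Samples

For the Gaussian model, the operator in (2) is
$$\mathcal T_\mu g=x\cdot\nabla g+(d-|x|^2+\mu\cdot x)\,g,$$
applied coordinatewise to vector-valued $g$. There are two obstacles to using it. The term $d-|x|^2$ has fluctuations of order $\sqrt d$, so each estimated coordinate costs $d/N$ in squared error. Also, $\Gamma$ is unknown.

### 5.1. Locating the Truncation Bias

Convexity lets us restrict (2) to a few directions, because truncation can shift the mean only where it reduces the variance.

**Lemma 5.1.** *Let $V$ be a convex body with $\gamma_\mu(V)\ge\alpha$. Put $\eta=\mathbb E_qX-\mu$ and $\Sigma=\operatorname{Cov}_q(X)$. Then*
$$I-\Sigma\succeq c\,\eta\eta^\top,\qquad\|I-\Sigma\|_F\le C,$$
*where $c,C>0$ depend only on $\alpha$.*

The first inequality is an infinitesimal form of (F1); see Appendix A.2. Variance reduction under convex truncation was used for dimension reduction by Vempala (2010), and for testing by De et al. (2023).

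### 5.2. The Estimator

Let $N=\min(n,m)$. Form three disjoint batches, each with $\lfloor N/3\rfloor$ points of each type. In step $j$, the symbols $\widehat{\mathbb E}_q$ and $\widehat{\mathbb E}_\nu$ denote averages over batch $j$. Fix an integer $1\le k\le d$.

1. Compute the sample mean $\bar X$ and covariance $\hat\Sigma$. Let $P$ project onto the eigenvectors belonging to the $k$ smallest eigenvalues of $\hat\Sigma$.
2. Let $g(x)=Px/\sqrt{1+|Px|^2/k}$. For $t\in\mathbb R$, define $\mu(t)$ by the linear equations
$$(I-P)\mu(t)=(I-P)\bar X,\qquad\widehat{\mathbb E}_q[\mathcal T_{\mu(t)}g]=t\,\widehat{\mathbb E}_\nu[g].$$
This gives a line $\mu(t)=\mu(0)+t\beta$. If $\beta=0$, return $\mu(0)$.
3. Let $f(x)=\chi(\beta\cdot x/|\beta|)$, where $\chi(s)=\mathbf 1_{s\le0}\,s^2/(1+s^2)$. Solve $\widehat{\mathbb E}_q[\mathcal T_{\mu(t)}f]=t\,\widehat{\mathbb E}_\nu[f]$ for $t=\hat\Gamma$, and return $\hat\mu=\mu(\hat\Gamma)$.

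If either system is singular, return $\bar X$. The last test function is chosen so that the two terms involving $t$ cannot cancel.

### 5.3. Error Analysis

**Theorem 5.2.** *Let $\kappa=1$ and let Assumption 2.1 hold. There is $C=C(\alpha)$ such that, for $N\ge Cd$, each of the following holds with probability at least $0.9$.*

*(i) If $V$ is convex and $k=\min\{d,\lceil(N/d)^{2/3}\rceil\}$, then*
$$|\hat\mu-\mu|^2\le C\min\Big\{\Big(\frac dN\Big)^{1/3},\ \frac{d^2}N\Big\}.$$

*(ii) If $V$ is only star-shaped and $k=d$, then $|\hat\mu-\mu|^2\le Cd^2/N$.*

Appendix A.3 gives the proof. The estimator uses one eigendecomposition and $O(Nd^2)$ arithmetic operations. The next result shows that neither the cube root nor the factor $d^2$ is an artefact of the method.

**Theorem 5.3.** *There are absolute constants $c,d_0>0$ such that, if $d\ge d_0$, $N\ge d$ and $n+m\le\exp(cd^{1/3})$, then*
$$\mathcal R_1(n,m)\ge\frac c{\log(n+m)}\min\Big\{\Big(\frac dN\Big)^{1/3},\ \frac{d^2}N\Big\}.$$

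The proof applies Fano's inequality to random convex bodies; see Appendices A.4 and A.5. The bound depends on the smaller sample size, so in this range extra points of one type improve the rate by at most the logarithmic factor.

## 6. Other Boundary Laws

**Theorem 6.1.** *For every real $\kappa\neq1$, there are $c,d_0>0$, depending only on $\kappa$, such that*
$$\mathcal R_\kappa(n,m)\ge c\qquad\text{whenever }d\ge d_0\text{ and }n+m\le\exp(cd^{1/3}).$$

Appendix A.6 gives the proof, whose idea is as follows. We intersect two families of random convex constraints, which remove a point $x$ at rates $\Lambda_1(x)$ and $\Lambda_2(x)$. The data reveal only $p_\mu e^{-\Lambda_1-\Lambda_2}$, so a change in $\Lambda_1+\Lambda_2$ can hide a change in $\mu$. The value of $y\cdot\mathbf n$ on one family is about twice its value on the other. Unless $\kappa=1$, the boundary law therefore weights the two families differently, and moving intensity between them hides the change from the boundary sample too.

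Random intersections of this kind go back to Nazarov (2003), and were used for sampling lower bounds by Eldan (2011) and Chen et al. (2017). Hiding a Gaussian shift by a random truncation set appears in Daskalakis et al. (2018) and Kontonis et al. (2019). The additional task here is to match the law of points lying exactly on the boundary.

The analysis of Williams & Liu (2023) uses uniform boundary points. These do not help either.

**Corollary 6.2.** *Suppose the $Y_i$ are uniform on $\partial V$. There are absolute constants $c,d_0>0$ such that the minimax risk, defined as in Section 2, is at least $c$ for $d\ge d_0$, $n\le\exp(cd^{1/3})$ and every finite $m$.*

The proof, in Appendix A.7, uses bodies whose diameter grows with the sample sizes.

## 7. Discussion

In high dimensions, the value of a boundary sample depends on its law. At small constant accuracy, $O(d)$ items that are borderline for a homogeneous score suffice, together with $O(d)$ data points. Items that are borderline in Euclidean distance leave the problem exponentially hard in $d^{1/3}$.

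The results have limitations. Lemma 4.1 applies to any smooth unnormalised model, but the rates concern a Gaussian with identity covariance and a known, central point of dilation. A logarithm separates Theorems 5.2 and 5.3, and we have not optimised constants. We do not address whether the exponent $1/3$ in Theorem 6.1 is sharp. Finally, the dichotomy concerns the family $\nu_\kappa$, which does not include the radially projected Gaussian points used in some experiments of Williams & Liu (2023).

## A. Proofs

### A.1. Proof of Lemma 4.1

At $x=r\theta$, multiplying the integrand on the left of (2) by $r^{d-1}p(r\theta)$ gives $\partial_r[r^dp(r\theta)g(r\theta)]$. Integrate over $0\le r\le r_V(\theta)$ and then over $\theta$. This yields (2) with $\Gamma=\int r_V^d\,p(r_V\theta)\,d\theta\big/\int_Vp$. ∎

### A.2. Proof of Lemma 5.1

Let $Z(y)=\gamma_y(V)=\gamma_0(V-y)$. By (F1), the smooth function $F=\Phi^{-1}\circ Z$ is concave. Put $R=\varphi/\Phi$, so that $R'(t)=-R(t)(R(t)+t)$. At $y=\mu$,
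$$\eta=\nabla\log Z=R(F)\nabla F,$$
$$\Sigma-I=\nabla^2\log Z=R'(F)\nabla F\nabla F^\top+R(F)\nabla^2F\preceq-\Big(1+\frac F{R(F)}\Big)\eta\eta^\top.$$
The function $1+t/R(t)=\varphi(t)^{-1}\int_{-\infty}^t\Phi$ is continuous and positive, and is at least $1$ for $t\ge0$. Since $F(\mu)\ge\Phi^{-1}(\alpha)$, the first claim follows.

Next, $q\le p_\mu/\alpha$. By Cauchy–Schwarz, $|\eta|^2\le1/\alpha$, and
$$\big|\mathbb E_q[(X-\mu)^\top A(X-\mu)-\operatorname{tr}A]\big|\le\sqrt{2/\alpha}$$
for every symmetric $A$ with $\|A\|_F=1$. Hence $\|I-\Sigma\|_F\le\sqrt{2/\alpha}+1/\alpha$. ∎

### A.3. Proof of Theorem 5.2

Constants here depend only on $\alpha$. We use fewer than ten probabilistic bounds. Each holds with probability at least $0.99$ given the earlier batches, by (F4) or by Markov's or Chebyshev's inequality.

Assumption 2.1 gives $q\le p_\mu/\alpha$ and $\Phi(-|\mu|)\ge\alpha$, so $|\mu|\le C$. Thus $X$ has sub-Gaussian marginals and $\mathbb E_q(d-|X|^2+\mu\cdot X)^2\le Cd$. Taking $g=1$ in (2) gives $\Gamma\le C\sqrt d$. Consequently, if $g$ is independent of the current batch and $|g|,|x\cdot\nabla g|\le L$, then (2) implies
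$$\mathbb E\big|\widehat{\mathbb E}_q[\mathcal T_\mu g]-\Gamma\widehat{\mathbb E}_\nu[g]\big|^2\le CL^2d/N. \tag{3}$$

**Step 1.** Let $B=|(I-P)(\bar X-\mu)|^2$, which is zero if $k=d$. Suppose $V$ is convex and $k<d$. We have $\|\hat\Sigma-\Sigma\|+|\bar X-\mathbb E_qX|\le C\sqrt{d/N}$.

By Lemma 5.1, the $(k+1)$-th largest eigenvalue of $I-\Sigma$ is at most $C/\sqrt k$. Weyl's inequality then shows that every unit vector $v$ with $Pv=0$ satisfies
$$c(v\cdot\eta)^2\le v^\top(I-\Sigma)v\le Ck^{-1/2}+2\|\hat\Sigma-\Sigma\|.$$
Therefore $B\le C(k^{-1/2}+\sqrt{d/N})$.

**Step 2.** Write $g=\omega Px$ with $\omega=(1+|Px|^2/k)^{-1/2}$. Then $x\cdot\nabla g=\omega^3Px$, so (3) holds with $L=\sqrt k$.

For a unit vector $v$ in the range of $P$, we have $\mathbb P(|v\cdot X|\le\alpha/4)\le1/4$. Also $\mathbb P(\omega<c)\le1/4$, because $\mathbb E_q|PX|^2\le Ck$. Hence $\mathbb E_q[\omega(v\cdot X)^2]\ge c$. Apply (F4) to $\sqrt\omega PX$ and to $X$. For $N\ge Cd$, this gives
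$$\hat M:=\widehat{\mathbb E}_q[g\,(PX)^\top]\succeq cP,\qquad\|\widehat{\mathbb E}_q[gX^\top]\|\le\|\widehat{\mathbb E}_q[XX^\top]\|\le C.$$
In particular, $\mu(t)$ is well defined. The vector $\Delta=\mu(\Gamma)-\mu$ satisfies $|(I-P)\Delta|^2=B$ and
$$\hat MP\Delta+\widehat{\mathbb E}_q[gX^\top](I-P)\Delta=\Gamma\widehat{\mathbb E}_\nu[g]-\widehat{\mathbb E}_q[\mathcal T_\mu g].$$
By (3), $|\Delta|^2\le C(B+kd/N)$. If $\beta=0$, then $\hat\mu-\mu=\Delta$.

**Step 3.** Otherwise, let $S=\beta\cdot X/|\beta|$. We have $\mathbb P(S\le0)\ge\alpha$ and $\mathbb P(-\alpha^2/2\le S\le0)\le\alpha/2$. Thus $\mathbb E_q[S\chi(S)]\le-2c$, and so $\widehat{\mathbb E}_q[S\chi(S)]\le-c$.

Since $f\ge0$, the affine function $A(t)=\widehat{\mathbb E}_q[\mathcal T_{\mu(t)}f]-t\widehat{\mathbb E}_\nu[f]$ has slope
$$|\beta|\,\widehat{\mathbb E}_q[S\chi(S)]-\widehat{\mathbb E}_\nu[f]\le-c|\beta|.$$
Hence $|\hat\mu-\mu(\Gamma)|=|\hat\Gamma-\Gamma||\beta|\le C|A(\Gamma)|$. Using (3) with $L=1$,
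$$|A(\Gamma)|\le\big|\widehat{\mathbb E}_q[\mathcal T_\mu f]-\Gamma\widehat{\mathbb E}_\nu[f]\big|+\widehat{\mathbb E}_q|\Delta\cdot X|\le C\big(\sqrt{d/N}+|\Delta|\big).$$
We conclude that $|\hat\mu-\mu|^2\le C(B+kd/N)$. Substituting the two choices of $k$ proves (i) and (ii). ∎

### A.4. Random Convex Bodies with Prescribed Samples

From now on, constants depend only on $\kappa$, and $o(1)$ refers to $d\to\infty$. Set
$$b^2=K\log(n+m+d),\qquad D=\sqrt d/b,$$
where $K\ge1$ is a constant chosen last. If $d$ is large and $n+m\le\exp(d^{1/3}/(2K))$, then $b^6\le d$ and $b^2\le D$. Call a quantity *negligible* if it is at most $(n+m+d)^Ce^{-cb^2}$. The constants $c,C$ do not depend on $K$, so negligible quantities are $o(1)$ once $K$ is large.

**Coordinates.** Write $x=(u,z)\in\mathbb R^k\times\mathbb R^{d'}$, with $1\le k\le d/2$ and $d'=d-k$. For a unit vector $v\in\mathbb R^k$, put
$$\rho=\frac{|z|}{\sqrt{d'}},\qquad w_1=D(\rho-1),\qquad w_2=\delta(|u|^2-k),\qquad w_3=\sqrt\delta\,v\cdot u.$$
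Let $G=\{x:w(x)\in[-1,1]^3\}$. We use two configurations.

- **(A)** $k=1$, $v=1$, $\delta=1/4$, $\Omega=\{|x|\le2\sqrt d,\ |u|\le2\}$ and $F=G\cap\{|u|=2\}$.
- **(B)** $\delta=1/(b^2\sqrt k)$, $\Omega=\{|x|\le2\sqrt d\}$ and $F=\emptyset$.

In both, $\delta k\le D$ and $G\subset\Omega\cap\{|x|<2\sqrt d\}$, and $|\nabla w_i|\le C$ on $G$.

We always take $\mu\in\mathbb R^k\times\{0\}$ with $|\mu|\le0.1$. A point within distance $1/d$ of $\Omega\setminus G$ has $|w_i|>1/2$ for some $i$, with $i=1$ in (A). Gaussian and chi-squared tail bounds therefore give
$$\gamma_\mu\{x:\operatorname{dist}(x,\Omega\setminus G)\le1/d\}\le e^{-cb^2},\qquad\gamma_\mu(G)\ge0.95. \tag{4}$$

Let $a$ be uniform on the unit sphere of $\mathbb R^{d'}$. Write $\Psi(t)=\mathbb P(a_1>t)$ and $\psi=-\Psi'\propto(1-t^2)^{(d'-3)/2}$. For $j=1,2$, put $b_j=jb$ and $M_j=\lceil1/\Psi(b_j/\sqrt{d'})\rceil$.

**Lemma A.1.** *We have $M_j\asymp b\,e^{b_j^2/2}$. On any fixed complex disc centred at zero, for large $d$, there is a holomorphic $W_j$, real on the real axis and converging uniformly to the identity, such that*
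$$M_j\Psi\big((b_j-W_j(\ell)/b_j)/\sqrt{d'}\big)=e^\ell.$$

*Proof.* Let $t(\xi)=(b_j-\xi/b_j)/\sqrt{d'}$. Integration by parts gives $\Psi(t(0))=(1+o(1))\psi(t(0))/(b_j\sqrt{d'})$. Since $b^4/d\to0$, we have $\psi(t(0))\asymp\sqrt{d'}e^{-b_j^2/2}$. This proves the first claim.

The function $E(\xi)=M_j\Psi(t(\xi))$ extends holomorphically to any fixed disc. It satisfies $E(0)\to1$ and
$$E'(\xi)=(1+o(1))\frac{\psi(t(\xi))}{\psi(t(0))}\to e^\xi$$
locally uniformly. Hence $\log E$ converges to the identity, and Rouché's theorem provides its inverse $W_j$. ∎

**Intensities.** Define
$$\ell_0(w)=w_1^2+w_2^2+8(w_1+w_2)-24,\qquad\Lambda_0=e^{\ell_0}.$$
Call a function $e^{\ell(w)}$ *admissible* if $\ell$ is smooth near $[-1,1]^3$ and all derivatives of $\ell-\ell_0$ of orders $0,1,2$ are at most $0.01$ in absolute value on that cube. Admissible functions take values in $[c,0.003]$ on $G$. For an admissible $\Lambda_j=e^{\ell_j}$, define near $G$
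$$h_j=\rho\Big(b_j-\frac{W_j(\ell_j)}{b_j}\Big),\qquad Q_j^2=1-\frac{2h_j}{|z|}\partial_{|z|}h_j+|\nabla h_j|^2,$$
$$\lambda_j=(x\cdot\nabla\Lambda_j)\Big(\frac{h_j-x\cdot\nabla h_j}{Q_j}\Big)^{\kappa-1}. \tag{5}$$

**Proposition A.2.** *In either configuration, take one or two admissible functions $\Lambda_j$, and put $\Lambda=\sum_j\Lambda_j$. There is a random convex body $V\subset\Omega$, containing the unit ball, such that $\gamma_\mu(V)\ge0.93$ with probability $1-o(1)$. The law of the observations, averaged over $V$, is within $o(1)$ in total variation of $\bar q^{\otimes n}\otimes\bar\nu^{\otimes m}$, where*
$$\bar q\propto p_\mu e^{-\Lambda}\mathbf 1_G\,dx,\qquad\bar\nu\propto p_\mu e^{-\Lambda}\mathbf 1_G\Big(\sum_j\lambda_j\,dx+2^\kappa\,d\sigma_F\Big),$$
*and $\sigma_F$ is surface measure on $F$. The $o(1)$ terms are uniform over all the choices above.*

*Proof.* **Step 1: the body.** Write $-b_jh_j=U(w)$, where
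$$U=(1+w_1/D)W_j(\ell_j)-b_j^2-(b_j^2/D)w_1.$$
By Lemma A.1 and $b_j^2/D\le4$, on the cube we have $\partial_1U\ge1$, $\partial_2U\ge5$ and $|\nabla U|\le C$. Moreover, $\nabla^2U$ is within $0.1$ of $\operatorname{diag}(2,2,0)$ in operator norm.

Take $x,x'\in G$ and put $\Delta=w(x')-w(x)$. Then
$$U(w(x'))-U(w(x))\ge\nabla U(w(x))\cdot\Delta-\Delta_3^2/20.$$
The function $w_1$ is convex and $w_3$ is linear. Also,
$$\Delta_2=\nabla w_2(x)\cdot(x'-x)+\delta|u'-u|^2,\qquad\Delta_3^2\le\delta|u'-u|^2.$$
It follows that $h_j(x')\le h_j(x)+\nabla h_j(x)\cdot(x'-x)$. Hence the infimum $\tilde h_j$ of the tangent planes of $h_j$ at points of $G$ is concave on $\mathbb R^d$, and equals $h_j$ on $G$.

On $G$ we have $h_j=b_j+O(1/b)$ and $|\nabla h_j|\le C/b\le1/2$. Since $x\cdot\nabla w=(D+w_1,\ 2\delta|u|^2,\ w_3)$, we also have
$$x\cdot\nabla\ell_j\asymp D,\qquad h_j-x\cdot\nabla h_j=\frac{\rho\,W_j'(\ell_j)\,x\cdot\nabla\ell_j}{b_j}\ge2. \tag{6}$$
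Thus $\tilde h_j$ is $\frac12$-Lipschitz, and is at least $3/2$ on the unit ball. With independent uniform unit vectors $a_{ji}$, set
$$V=\Omega\cap\bigcap_j\bigcap_{i\le M_j}\{x:a_{ji}\cdot z\le\tilde h_j(x)\}.$$
This is a convex body containing the unit ball, so $1\le y\cdot\mathbf n\le2\sqrt d$ on $\partial V$. By Lemma A.1, a constraint of family $j$ excludes a given $x\in G$ with probability exactly $\Lambda_j(x)/M_j$.

**Step 2: its boundary.** On the surface $\mathcal S_{ji}=G\cap\{a_{ji}\cdot z=h_j\}$, the unit normal is $((0,a_{ji})-\nabla h_j)/Q_j$. Hence $x\cdot\mathbf n=(h_j-x\cdot\nabla h_j)/Q_j\in[1,2\sqrt d]$.

Near $G$, surface measure is the limit of $(2\tau)^{-1}|(0,a)-\nabla h_j|\,\mathbf 1\{|a\cdot z-h_j|<\tau\}\,dx$ as $\tau\to0$. Averaging over $a$ shows that the expected surface measure of $\mathcal S_{ji}$ has density $Q_j\psi(h_j/|z|)/|z|$ on $G$. Differentiating $\Lambda_j=M_j\Psi(h_j/|z|)$ gives
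$$x\cdot\nabla\Lambda_j=M_j\,\psi(h_j/|z|)\,\frac{h_j-x\cdot\nabla h_j}{|z|}.$$
Therefore the sum over $i$ of the measures $(x\cdot\mathbf n)^\kappa d\sigma$ on $\mathcal S_{ji}$ has expectation $\lambda_j\mathbf 1_G\,dx$.

Call $F$ and the surfaces $\mathcal S_{ji}$ the *pieces*, and equip each with the measure $p_\mu(x\cdot\mathbf n)^\kappa d\sigma$. Their intersections with $V$ make up $\partial V\cap G$. Their overlaps are almost surely null by Fubini's theorem, because a fixed point lies on $\mathcal S_{ji}$ with probability zero.

Projection along $(0,a_{ji})$ is injective on $\mathcal S_{ji}$, with Jacobian at least $1/3$. This direction is orthogonal to $\mu$, so
$$\int_{\mathcal S_{ji}}p_\mu\,d\sigma\le3\varphi(b_j-C/b)\le Cb/M_j.$$
Hence, for some constant $C_0$, the piece $\mathcal S_{ji}$ has mass at most $d^{C_0}/M_j$, and $F$ has mass at most $d^{C_0}$. Call these bounds the *weights* of the pieces.

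**Step 3: restriction to $G$.** The mean of $\gamma_\mu(V\cap G)$ is $\int_Gp_\mu e^{-\Lambda}+o(1)$, which lies in $[0.94,1-c]$. Changing one constraint changes $\gamma_\mu(V\cap G)$ by at most $Cb/M_j$. By the Efron–Stein inequality, its variance is $o(1)$. With (4), this shows that $\gamma_\mu(V)\in[0.93,1-c]$ with probability $1-o(1)$. On this event, (F2) gives $\int_{\partial V}p_\mu\,d\sigma\ge c$.

By convexity, $(y,t)\mapsto y+t\mathbf n(y)$ is injective for $t>0$, with Jacobian at least $1$. Also $p_\mu(y+t\mathbf n)\ge c\,p_\mu(y)$ for $t\le1/d$. So (4) gives $\int_{\partial V\setminus G}p_\mu\,d\sigma\le Cd\,e^{-cb^2}$. Thus $q(G^c)$ and $\nu_\kappa(G^c)$ are negligible on this event. At a cost of $o(1)$, we may replace $q$ and $\nu_\kappa$ by their conditional laws given $G$.

**Step 4: decoupling.** We generate these conditional laws by rejection, using $T$ trials of each of two types.

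- A data trial draws $x\sim\gamma_\mu$ and proposes it if $x\in G$.
- A boundary trial selects a piece with probability proportional to its weight. It proposes a point from the measure of that piece divided by its weight, and proposes nothing with the remaining probability.

A proposal is accepted if it lies in $V$. Given $V$, the accepted points are independent and have the required laws.

Compare this with an *ideal* sampler. There, every boundary trial uses a fresh vector $a$, and each proposal $x$ is accepted independently with probability $e^{-\Lambda(x)}$. By Step 2, its accepted points are independent with laws $\bar q$ and $\bar\nu$. Each ideal trial succeeds with probability at least $d^{-C}$. So $T=\lceil(n+m)d^{C+1}\rceil$ trials yield enough points with probability $1-o(1)$.

It remains to couple the two samplers. Each of the following four errors is negligible.

(a) Some $\mathcal S_{ji}$ is selected twice with probability at most $T^2/M_1$. Otherwise, the proposals of the two samplers can be taken to be identical.

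(b) A selected constraint excludes the proposal of another trial with probability at most $2T^2/M_1$.

(c) The unselected constraints are independent of the proposals. Replace their number in family $j$ by an independent $\mathrm{Poisson}(M_j)$ variable. On average this adds or removes at most $T+\sqrt{M_j}$ constraints. It changes a decision with probability at most $2T(T+\sqrt{M_j})/M_j$.

(d) The number of constraints excluding a proposal $x$ is now $\mathrm{Poisson}(\Lambda(x))$. Let $\Lambda(x,x')$ be the expected number excluding both $x$ and $x'$. The numbers of constraints excluding $x$ and no other proposal are independent Poisson variables. Adding independent Poisson variables restores their means to $\Lambda(x)$. Hence the decisions can be coupled to the ideal ones with error at most $2\sum_{x\ne x'}\Lambda(x,x')$.

To bound this sum, note that the directions $\hat z=z/|z|$ of the proposals are independent and uniform, by rotation invariance. By (F3), all pairs satisfy $\hat z\cdot\hat z'\le1/3$, except with probability $4T^2e^{-d'/18}$. For such a pair, $|\hat z+\hat z'|^2\le8/3$. A constraint excluding both points has $a\cdot(\hat z+\hat z')>2(b_j-C/b)/\sqrt{d'}$. By (F3) again,
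$$\Lambda(x,x')\le\sum_jM_je^{-\frac34(b_j-C/b)^2}\le Cb\,e^{-b^2/4}.$$
This completes the coupling. ∎

Since $|\mu|\le0.1$, a body of mass at least $0.9$ satisfies Assumption 2.1. So an estimator that succeeds with probability $3/4$ on the whole class succeeds with probability at least $3/4-o(1)$ under $\bar q^{\otimes n}\otimes\bar\nu^{\otimes m}$.

### A.5. Proof of Theorem 5.3

Use configuration (B) with one family and $\kappa=1$. Writing $S=e^{-\Lambda}$, we have
$$\bar q\propto p_\mu S\,\mathbf 1_G,\qquad\bar\nu\propto-p_\mu(x\cdot\nabla S)\,\mathbf 1_G.$$
Let $S_0=e^{-\Lambda_0}$. Define reference laws $q_*$ and $\nu_*$ by these formulas, with $\mu=0$, $S=S_0$, and $G$ replaced by $\{|w_1|,|w_2|\le1\}$. They do not depend on $v$. On that set $x\cdot\nabla\Lambda_0\asymp D$, so both have density at most $Cp_0$.

For a unit vector $v$, take $\mu=\varepsilon(v,0)$ with $\varepsilon^2\le c\delta$. Then $\mu\cdot x=(\varepsilon/\sqrt\delta)w_3$. Define
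$$J(x)=(\mu\cdot x)\int_{1/\rho}^1e^{-r\mu\cdot x}S_0(rx)\,dr,\qquad S=e^{-\mu\cdot x}S_0+\iota J,$$
where $\iota=1$ if $n<m$, and $\iota=0$ otherwise. Differentiating along a ray gives $x\cdot\nabla J=(\mu\cdot x)e^{-\mu\cdot x}S_0$. Therefore
$$-x\cdot\nabla S=e^{-\mu\cdot x}S_0\,\big(x\cdot\nabla\Lambda_0+(1-\iota)\,\mu\cdot x\big). \tag{7}$$

To check admissibility, substitute $r=1+\tau/D$. Then $\tau$ runs from $-w_1/\rho$ to $0$, and
$$w(rx)=\big(w_1+\tau\rho,\ r^2w_2+(r^2-1)\delta k,\ rw_3\big).$$
Since $\delta k\le D$, it follows that $J=(\mu\cdot x)\tilde J(w)/D$, with $\tilde J$ bounded in $C^2$ on the cube. Hence $-\log S$ is within $C\varepsilon/\sqrt\delta$ of $\Lambda_0$ in $C^2$, and is admissible.

Now use $p_\mu e^{-\mu\cdot x}\propto p_0$ and (7). For the sample of size $N$, the density relative to the reference law is proportional to $\mathbf 1_G(1+O(|\mu\cdot x|/D))$. For the other sample, it is proportional to $\mathbf 1_G$. Both reference laws give $G^c$ mass at most $Ce^{-cb^2}$. Bounding relative entropy by the $\chi^2$ divergence for each observation, we obtain
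$$\mathrm{KL}\big(\bar q^{\otimes n}\otimes\bar\nu^{\otimes m}\,\big\|\,q_*^{\otimes n}\otimes\nu_*^{\otimes m}\big)\le CN\varepsilon^2/D^2+o(1).$$

Let $v$ range over a maximal $\frac12$-separated subset of the unit sphere of $\mathbb R^k$. By (F3), this set has at least $e^{k/3}$ elements. Choose
$$k=\min\{\lfloor d/2\rfloor,\lceil30(N/d)^{2/3}\rceil\},\qquad\varepsilon^2=c\min\Big\{\delta,\frac{kD^2}N\Big\}=\frac c{b^2}\min\Big\{\frac1{\sqrt k},\frac{kd}N\Big\}.$$
For small $c$, the relative entropy is at most $k/12$. Since $k\ge30$, Fano's inequality shows that no rule identifies $v$ with average probability above $1/2$.

An estimate with error below $\varepsilon/4$ identifies $v$. Hence $\mathcal R_1(n,m)\ge\varepsilon^2/16$. Our choice of $k$ gives $\min\{k^{-1/2},kd/N\}\ge c\min\{(d/N)^{1/3},d^2/N\}$, and $b^2\le2K\log(n+m)$. ∎

### A.6. Proof of Theorem 6.1

Use configuration (A) with two families. Put $(s,t)=(w_1,w_3)$, so that $u=2t$ and $w_2=t^2-1/4$, and regard $\Lambda_0$ as a function of $(s,t)$. For a small constant $\varepsilon$ and a function $f(s,t)$, compare the hypotheses
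$$\mu=0,\qquad\Lambda_1=\Lambda_2=\Lambda_0,$$
and
$$\mu=(\varepsilon,0),\qquad\Lambda_1=\Lambda_0+2\varepsilon t-f,\qquad\Lambda_2=\Lambda_0+f.$$
For every $f$, the two functions $p_\mu e^{-\Lambda}$ are proportional. We will choose $f$ so that $\lambda_1+\lambda_2$ also agrees, up to an exponentially small error.

**Step 1: the matching equation.** In these coordinates, $x\cdot\nabla=D\mathcal E$, where $\mathcal E=\rho\,\partial_s+(t/D)\partial_t$ and $\rho=1+s/D$. Consider an intensity $\Lambda_0+g=e^\ell$ in family $j$. By (5) and (6),
$$\lambda_j=D^\kappa b_j^{1-\kappa}L_j[g],\qquad L_j[g]=e^\ell\,(\mathcal E\ell)^\kappa\Big(\frac{\rho\,W_j'(\ell)}{Q_j}\Big)^{\kappa-1}.$$
Here $h_j=-U/b_j$, $\partial_{|z|}=(D/\sqrt{d'})\partial_s$, $\partial_u=\frac12\partial_t$ and $h_j/|z|=O(b/\sqrt d)$. So $b^2(Q_j^2-1)$ is a holomorphic function of $(s,\ell,\ell_s,\ell_t)$, uniformly bounded on bounded sets.

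Regard $L_j[g]$ as a function of $(s,t)$ and $\xi=(g,g_s,g_t)$. For complex $|s|\le3$, the function $\omega:=\partial_s\log\Lambda_0=8+2s$ has real part at least $2$. Hence there is an absolute $r_0>0$ such that $L_j$ is holomorphic for $|s|,|t|\le3$ and $|\xi|\le r_0$, using principal branches. On this set:

- $L_j$ converges uniformly to $e^\ell\ell_s^\kappa$. The linearisation of this limit at $g=0$ is $g\mapsto\omega^{\kappa-1}(\kappa g_s+(1-\kappa)\omega g)$.
- The derivative of $L_j$ with respect to $g_t$ is $O(b^{-2})$, because $1/D\le b^{-2}$.
- If $\kappa=0$, the derivative with respect to $g_s$ is also $O(b^{-2})$.

Up to the factor $D^\kappa b^{1-\kappa}$, the difference in $\lambda_1+\lambda_2$ between the hypotheses is
$$\mathcal F(f)=L_1[2\varepsilon t-f]-L_1[0]+2^{1-\kappa}\big(L_2[f]-L_2[0]\big).$$
Put
$$\mathcal Ag=(2^{1-\kappa}-1)\,\omega^{\kappa-1}\big(\kappa g_s+(1-\kappa)\omega g\big).$$
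Suppose $f$, $g$ and their first derivatives are $O(\varepsilon)$ at a point $(s,t)$. The three properties above, with Cauchy's estimates in $\xi$, give at that point
$$|\mathcal F(f+g)-\mathcal F(f)-\mathcal Ag|\le(C\varepsilon+o(1))(|g|+|\kappa g_s|)+Cb^{-2}(|g_s|+|g_t|). \tag{8}$$

Let $\|\cdot\|_R$ denote the supremum norm on the polydisc $\{|s|,|t|<R\}$, for $R\le3$. Since $\kappa\ne1$, we have $2^{1-\kappa}\ne1$; this is the only use of that hypothesis. Thus $\mathcal A$ has a right inverse $\mathcal B$ on holomorphic functions, with
$$\|\mathcal Bg\|_R+\|\kappa\,\partial_s\mathcal Bg\|_R\le C\|g\|_R. \tag{9}$$
Indeed, for $\kappa=0$ the operator $\mathcal A$ is the identity. Otherwise, solve the linear differential equation in $s$ with value zero at $s=0$. In both cases, $\mathcal B$ preserves functions that are real at real arguments.

**Step 2: solving it.** The last term of (8) loses a derivative. We therefore iterate finitely often on shrinking complex domains, as in the averaging method of Neishtadt (1984). Let $i_*=\lfloor c_1b^2\rfloor$. Start from $f_0=0$ and $R_0=3$, and for $i<i_*$ set
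$$f_{i+1}=f_i-\mathcal B\mathcal F(f_i),\qquad R_{i+1}=R_i-\tfrac18\big(\tfrac34\big)^i-\tfrac1{2i_*}.$$
Then $R_{i_*}\ge2$. Put $E_i=\|\mathcal F(f_i)\|_{R_i}$, so that $E_0\le C\varepsilon$. We prove by induction that $E_i\le2^{-i}E_0$.

By (9) and Cauchy's estimate, the increment $g_i=f_{i+1}-f_i$ satisfies
$$\|g_i\|_{R_i}+\|\kappa\,\partial_sg_i\|_{R_i}\le CE_i,\qquad\|\nabla g_i\|_{R_{i+1}}\le CE_i\min\{(4/3)^i,\ i_*\}.$$
Sum these bounds using the induction hypothesis. As $\sum_i(2/3)^i<\infty$, the functions $f_i$, $f_{i+1}$ and their first derivatives are at most $C\varepsilon$ on the polydisc of radius $R_{i+1}$, with $C$ independent of $i$. Since $\mathcal Ag_i=-\mathcal F(f_i)$, inequality (8) gives
$$E_{i+1}\le C\big(\varepsilon+o(1)+i_*/b^2\big)E_i\le E_i/2$$
for small constants $\varepsilon$ and $c_1$ and large $d$. This closes the induction.

**Step 3: conclusion.** Take $f=f_{i_*}$. It is real on $[-1,1]^2$, where its $C^2$ norm is $O(\varepsilon)$ by Cauchy's estimate. So both hypotheses are admissible for small $\varepsilon$.

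On $G$ we have $|\mathcal F(f)|\le C2^{-i_*}$ and $L_j[0]\ge c$. Hence the two laws $\bar q$ coincide, and the two laws $\bar\nu$ have density ratio $1+O(2^{-i_*})$, including on $F$. The quantity $m2^{-i_*}$ is negligible, so the two product laws are within $o(1)$ in total variation.

The means differ by $\varepsilon$. No estimator can therefore have error below $\varepsilon/2$ with probability $3/4-o(1)$ under both laws. By Proposition A.2, $\mathcal R_\kappa(n,m)\ge\varepsilon^2/4$. ∎

### A.7. Proof of Corollary 6.2

Take the two random bodies of Appendix A.6 in dimension $d-1$, with $\kappa=0$ and no boundary points. Their averaged data laws are within $o(1)$ in total variation. Each body $V$ lies between the balls of radii $1$ and $R=2\sqrt d$. For large $A$, define the convex body
$$V^A=\{(x,y)\in\mathbb R^{d-1}\times\mathbb R:\ x\in(1+y/A)V,\ |x|\le R,\ -A\le y\le A^2\},$$
and use the mean $(\mu,0)$.

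Fix $d$, $n$ and $m$, and let $A\to\infty$. The Gaussian mass of $V^A$ tends to $\gamma_\mu(V)$, and its data law tends to $q\otimes\mathcal N(0,1)$ in total variation.

For $AR\le y\le A^2$, every section of $V^A$ is the ball of radius $R$. This part of the boundary does not depend on $V$, and has area of order $A^2$. The remaining boundary has area $O(A)$, because surface area is monotone under inclusion of convex bodies. So the total variation distance between the law of the $m$ uniform boundary points and a law independent of $(\mu,V)$ tends to zero.

By dominated convergence over $V$, the two hypotheses remain within $o(1)$ for large $A$. Assumption 2.1 holds with probability $1-o(1)$, and the means still differ by the constant $\varepsilon$. ∎
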